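# Diversity/Parallelism Trade-off with Unequal Tasks: MDS Codes Are Optimal to Within One Task at 95% Reliability and Above

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trade-off between diversity and parallelism in coded computing is usually studied within one family of schemes: all workers get tasks of equal size, and the rate of an MDS code is tuned. We ask how much is lost by staying in this family. We consider $n$ independent, statistically identical workers. Each gets one task, fixed in advance, and returns its result only on completion. The job is decodable only if the returned tasks add up to its size. The service time distribution and its scaling with the task size are arbitrary. For every $n$, every deadline, and every required reliability of at least 95%, we prove that no choice of unequal tasks completes a job that exceeds the best equal-size MDS coded job by more than one task. That task is no larger than the job that plain replication can complete. The constant one is best possible. For every reliability of at least 50%, the bound holds with two tasks. Below 50%, no constant number of tasks suffices.

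## I. Introduction

A master that spreads a job over $n$ workers faces two opposing demands. Small tasks finish quickly, but many of them must finish. Large tasks take longer, but the master can ignore more stragglers. Peng, Soljanin, and Whiting [1] studied this *diversity vs. parallelism* trade-off using $[n,k]$ MDS codes with equal tasks, from replication ($k=1$) to splitting ($k=n$). For three service time distributions and three models of scaling with the task size, they found that the best $k$ depends strongly on the model.

Their analysis leaves open whether the trade-off belongs to the system or only to this family of schemes. The master could give some workers small tasks that almost surely finish, and others large tasks that finish only sometimes. Such mixtures can beat every equal-size code, even on identical workers. To know the limits of the system, we need a converse that covers all of them. Since there is little agreement on service time models, it should not depend on the model.

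Earlier optimality results have a narrower scope. Lee *et al.* [2] optimize $k$ for shifted exponential service, and Jamali *et al.* [3] compare linear codes with equal tasks. The closest converse is due to Reisizadeh *et al.* [4]. They allow unequal tasks and heterogeneous workers, and show that their allocation minimizes the expected completion time as $n\to\infty$ under shifted exponential and Weibull service. Yang *et al.* [5] allocate tasks under a deadline when workers have two possible speeds. In storage, where a budget replaces the dependence of service time on task size, Leong *et al.* [6] show that unequal allocations can be strictly best and are hard to describe. We know of no earlier converse that holds at finite $n$ for every distribution and scaling.

We prove such a converse for deadlines that must be met with probability at least $1/2$. Sec. II describes the model, and Sec. III summarizes the results. Sec. IV proves the converse, and Sec. V shows that it is tight. Sec. VI applies it to the models of [1], and Sec. VII concludes.

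## II. System Model and Problem Formulation

### A. System Architecture

A master serves one job using $n$ workers. Sizes are measured in computing units (CUs), such as products of a matrix row with a vector. The master fixes an *allocation* $(s_1,\dots,s_n)$ in advance and gives worker $i$ a task of $s_i$ coded CUs. Task sizes belong to a set $\mathcal S\subseteq(0,\infty)$, for example the positive integers, and $s_i=0$ denotes an idle worker. A worker returns nothing until its task is complete.

### B. Erasure Encoding Model

A job of size $W$ can be decoded only if the completed tasks have total size at least $W$. For a linearly coded matrix–vector product, this follows by counting ranks. We grant every allocation successful decoding whenever the condition holds, so our converse applies to every code.

### C. Service Time Model

A task of size $s$ takes a random time $Y_s$. Service times are independent across workers, and their distribution depends only on $s$. For a deadline $t$, let
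$$p(s)=\Pr\{Y_s\le t\}.$$
We assume nothing about this function. The three scaling models of [1] are special cases:

- *server-dependent:* $Y_s=\Delta+sX$;
- *data-dependent:* $Y_s=s\Delta+X$;
- *additive:* $Y_s=X_1+\dots+X_s$.

### D. Job Completion

Fix an outage probability $\delta\in(0,1)$. Let $I_i$ indicate that worker $i$ meets the deadline. An allocation *supports* a job of size $W$ if
$$\Pr\Big\{\sum_{i=1}^n s_iI_i\ge W\Big\}\ge 1-\delta. \tag{1}$$
Let $k(s)$ be the largest $k\in\{0,\dots,n\}$ with $\Pr\{\mathrm{Bin}(n,p(s))\ge k\}\ge1-\delta$. We compare three job sizes.

| Symbol | Definition | Schemes allowed |
|---|---|---|
| $W^*$ | supremum of $W$ in (1) | all allocations |
| $W_{\rm MDS}$ | $\sup_s s\,k(s)$ | $[n,k]$ MDS codes with equal tasks, $1\le k\le n$ |
| $W_{\rm rep}$ | $\sup\{s:k(s)\ge1\}$ | $n$-fold replication |

With the convention $\sup\emptyset=0$, we have $W_{\rm rep}\le W_{\rm MDS}\le W^*$.

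## III. Problem Statement and Summary of the Contributions

We want to determine $W^*$. Its definition involves a nonconvex optimization over $n$ task sizes, whereas $W_{\rm MDS}$ needs only a search over one. Table I shows how close the two are.

**Table I.** Converse bounds for every $n$, deadline, distribution, and scaling.

| Outage probability | Converse | Tightness |
|---|---|---|
| $\delta\le 0.05$ | $W^*\le W_{\rm MDS}+W_{\rm rep}$ | the coefficient 1 is best possible |
| $0.05<\delta\le1/2$ | $W^*\le W_{\rm MDS}+2W_{\rm rep}$ | the best coefficient lies in $[1,2]$ |
| $\delta>1/2$ | no constant coefficient works | the gap can be of order $\sqrt n\,W_{\rm rep}$ |

Thus, the more a system gains from parallelism over replication, the smaller its relative gain from unequal tasks can be. If each CU takes at least some fixed positive time and $\delta\le1/2$, the gap is a number of CUs that does not grow with $n$.

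The result is a statement about quantiles of weighted sums of independent Bernoulli variables. Hoeffding [7] compared such sums with binomials when the weights are equal. Here both the weights and the success probabilities are arbitrary.

The proof has three steps. First, we replace the $n$ parallel attempts by $n$ sequential attempts at a single decodable set of tasks. Second, we compare the sequential process with one binomial tail, after setting aside its least reliable task. Third, we apply Jensen's inequality to the binomial confidence limit. The first step uses an idea of Vlassis and Thomas [9], and the third uses an inequality of Zubkov and Serov [10]. We include proofs of both in the form that we need.

## IV. Converse for Arbitrary Task Sizes

Throughout, $q_i=1-p_i$, and $G_i$ are independent geometric variables on $\{1,2,\dots\}$ with success probabilities $p_i$. We set $G_i=\infty$ if $p_i=0$. For real $\alpha\in(-1,n)$, let
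$$F(\alpha,p)=\Pr\{\mathrm{Beta}(\alpha+1,n-\alpha)>p\}.$$
For integer $\alpha$, this equals $\Pr\{\mathrm{Bin}(n,p)\le\alpha\}$. Define $b(\alpha)$ by $F(\alpha,b(\alpha))=\delta$, and set $b(n)=1$. This is the Clopper–Pearson upper confidence limit, and it is strictly increasing in $\alpha$. By the definition of $k(s)$,
$$p(s)\le b(k(s)). \tag{2}$$

### A. From Parallel to Sequential Attempts

The following inequality is the case of Gaffke's conjecture [8] for the variables $I_i/p_i$. Vlassis and Thomas [9] proved that conjecture by inserting variables into a chain one at a time. Our proof specializes their idea to Bernoulli variables.

**Lemma 1.** *Let $I_1,\dots,I_n$ be independent Bernoulli variables with means $p_i$. Let $\mathcal H$ be a nonempty family of subsets of $\{1,\dots,n\}$ that is closed under taking supersets. Then*
$$\Pr\big\{\{i:I_i=1\}\in\mathcal H\big\}\le\max_{A\in\mathcal H}\Pr\Big\{\sum_{i\in A}G_i\le n\Big\}.$$

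*Proof.* By continuity, assume $0<p_i<1$. Given an ordering of $r$ tasks, attempt the first until it succeeds, then the second, and so on, stopping after $r$ attempts in total. We claim that for some random ordering, independent of the $G_i$, the set of completed tasks has the same law as $\{i\le r:I_i=1\}$.

The claim for $r=n$ proves the lemma. Indeed, for a fixed ordering, the completed set lies in $\mathcal H$ exactly when $\sum_{i\in A}G_i\le n$, where $A$ is the shortest initial segment that belongs to $\mathcal H$.

We prove the claim by induction, the case $r=0$ being trivial. Condition on the ordering of $r$ old tasks, and label them in that order. Let $S_j=G_1+\dots+G_j$ and $V=\max\{j:S_j\le r\}$. A new task has parameters $p,q$ and geometric variable $G$. For $0\le j\le r$, define
$$U_j(m)=\Pr\{S_j\le m<S_j+G\}=\sum_{u\le m}\Pr\{S_j=u\}q^{m-u},\qquad \theta_j=\frac{qU_j(r)}{U_j(r+1)}.$$
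Then $\theta_0=1$, and we set $\theta_{r+1}=0$. For $1\le j\le r$,
$$\frac1{1-\theta_j}=\sum_{u\le r+1}q^{r+1-u}\,\frac{\Pr\{S_j=u\}}{\Pr\{S_j=r+1\}}.$$
Since $S_j$ is log-concave, $\Pr\{S_{j+1}=u\}/\Pr\{S_j=u\}$ is nondecreasing in $u$. Hence $\theta_j$ is nonincreasing in $j$.

Insert the new task after position $J$, where $J$ is independent of the geometric variables and $\Pr\{J\ge j\}=\theta_j$. After $r+1$ attempts, let $V'$ count the completed old tasks, and let $I'$ indicate completion of the new one. Then
$$\Pr\{V'\ge j\}=\Pr\{S_j+G\le r+1\}+\theta_jU_j(r+1)=\Pr\{S_j\le r\}.$$
The last equality holds because $qU_j(r)=\Pr\{S_j\le r,\ S_j+G>r+1\}$. So $V'$ has the law of $V$.

For $j<r$, let $C_j(m)=\Pr\{S_j\le m<S_{j+1}\}$. Summing a geometric series gives
$$C_j(m)-U_j(m)=\frac{q_{j+1}-q}{p_{j+1}}\,U_{j+1}(m).$$
Therefore,
$$\begin{aligned}
\Pr\{V'=j,I'=0\}&=\theta_{j+1}C_j(r+1)+(\theta_j-\theta_{j+1})U_j(r+1)\\
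&=qU_j(r)+q\big(C_j(r)-U_j(r)\big)=q\Pr\{V=j\}.
\end{aligned}$$
For $j=r$, the same probability is $qU_r(r)=q\Pr\{V=r\}$. Thus $I'$ is Bernoulli with mean $p$ and independent of $V'$, which completes the induction. ∎

### B. From Sequential Attempts to One Binomial Tail

**Lemma 2.** *Let $2\le m\le n$ and $0<p_1\le p_j\le1$ for $2\le j\le m$. For any positive weights $w_2,\dots,w_m$, let*
$$\alpha=\frac{(\sum_j w_j)^2}{\sum_j w_j^2}\in[1,m-1],\qquad \bar p=\frac{\sum_j w_j^2p_j}{\sum_j w_j^2}.$$
*Then $\Pr\{G_1+\dots+G_m>n\}\ge F(\alpha,\bar p)$.*

*Proof.* By continuity, assume that all $p_i<1$. Let $y=n+1-m\ge1$ and $\bar q=1-\bar p$. The event in question is that at least $y$ attempts fail.

Let $\Psi(\tau)$ be its probability when every $q_i$ is replaced by $q_i\tau$. As $\tau$ runs over $(0,1/q_1)$, $\Psi$ increases from 0 to 1. So $\Psi'$ is a probability density, and we want its mass on $(0,1)$. Writing $[\zeta^{y-1}]$ for coefficient extraction, we have
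$$1-\Psi(\tau)=[\zeta^{y-1}]\ \frac1{1-\zeta}\prod_{i=1}^m\frac{1-q_i\tau}{1-q_i\tau\zeta}.$$
Differentiation gives
$$\Psi'(\tau)=\tau^{y-1}\sum_{i=1}^m\gamma_i\prod_{j\ne i}(1-q_j\tau),\qquad
\gamma_i=[\zeta^{y-1}]\frac{q_i}{1-q_i\zeta}\prod_{j=1}^m\frac1{1-q_j\zeta}.$$
The $\gamma_i$ are positive and do not depend on $\tau$.

Let $g$ be the probability density proportional to $\tau^{n-\alpha-1}(1-\bar q\tau)^\alpha$ on $(0,1/\bar q)$. This interval contains $(0,1/q_1)$, and the mass of $g$ on $(0,1)$ is $F(\alpha,\bar p)$. On $(0,1/q_1)$, the ratio $\Psi'/g$ is proportional to
$$\rho(\tau)\sum_{i=1}^m\gamma_i\frac{1-q_1\tau}{1-q_i\tau},\qquad \rho(\tau)=\frac{\tau^{y+\alpha-n}\prod_{j\ge2}(1-q_j\tau)}{(1-\bar q\tau)^\alpha}.$$
The sum is nonincreasing because $q_1\ge q_i$. Since $y+m-1=n$,
$$\frac{\tau\rho'(\tau)}{\rho(\tau)}=\frac{\alpha}{1-\bar q\tau}-\sum_{j\ge2}\frac1{1-q_j\tau}.$$
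This is nonpositive by the Cauchy–Schwarz inequality
$$\Big(\sum_j w_j\Big)^2\le\sum_j w_j^2(1-q_j\tau)\ \sum_j\frac1{1-q_j\tau}.$$
Hence $\Psi'/g$ is nonincreasing on $(0,1/q_1)$, and it vanishes beyond $1/q_1$. It follows that $\Psi'$ puts at least as much mass on $(0,1)$ as $g$ does. ∎

### C. The Converse

From now on, let
$$c=1\ \text{ if }\delta\le0.05,\qquad c=2\ \text{ if }0.05<\delta\le1/2. \tag{3}$$
The next lemma is proved in the Appendix.

**Lemma 3.** *Let $n\ge2$ and $\delta\le1/2$. There is a concave nondecreasing function $\beta$ on $[1,\infty)$, strictly increasing on $[1,n]$, such that*

1. *$\beta(\alpha)\le b(\alpha)$ for all real $\alpha\in[1,n-1]$, and*
2. *$b(k)\le\beta(k+c-1)$ for $k=1,\dots,n$.*

**Theorem 1.** *Consider the model of Sec. II with any $n$, $\mathcal S$, and $p(\cdot)$. Let $\delta\le1/2$, and let $c$ be given by (3). Suppose that an allocation supports a job of size $W>0$. Let $\sigma$ be the largest of its task sizes $s_i$ with $k(s_i)\ge1$. Then*
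$$W\le W_{\rm MDS}+c\,\sigma.$$
*In particular,*
$$W_{\rm MDS}\le W^*\le W_{\rm MDS}+c\,W_{\rm rep}.$$

*Proof.* Let $p_i=p(s_i)$ and $k_i=k(s_i)$, assigning $p_i=1$ to idle workers. Apply Lemma 1 to the family of sets whose total task size is at least $W$. We obtain a set $A$ with
$$\sum_{i\in A}s_i\ge W,\qquad \Pr\Big\{\sum_{i\in A}G_i>n\Big\}\le\delta. \tag{4}$$
Deleting idle workers from $A$ preserves (4).

Every $i\in A$ satisfies $q_i^n=\Pr\{G_i>n\}\le\delta$. Therefore $k_i\ge1$ and $s_i\le\sigma\le W_{\rm rep}$. If $|A|=1$, we are done.

Otherwise, label the elements of $A$ as $1,\dots,m$, with $p_1$ the smallest success probability. For $j\ge2$, choose $w_j=1/(k_j+c-1)$. Let $M_1=\sum_j w_j$ and $M_2=\sum_j w_j^2$, so that $\alpha=M_1^2/M_2$.

Lemma 2 and (4) give $F(\alpha,\bar p)\le\delta$, that is, $b(\alpha)\le\bar p$. By (2) and Lemma 3, $p_j\le\beta(1/w_j)$. Jensen's inequality now yields
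$$\beta\Big(\frac{M_1^2}{M_2}\Big)\le b(\alpha)\le\bar p\le\sum_{j\ge2}\frac{w_j^2}{M_2}\,\beta\Big(\frac1{w_j}\Big)\le\beta\Big(\frac{M_1}{M_2}\Big).$$
We have $M_1/M_2\ge1$ and $\alpha\le n-1$, and $\beta$ is strictly increasing on $[1,n]$. Hence $M_1^2/M_2\le M_1/M_2$, that is, $M_1\le1$.

Finally, $s_j(k_j+c-1)\le W_{\rm MDS}+(c-1)\sigma$ for each $j$. Therefore,
$$W\le s_1+\sum_{j\ge2}w_j\,s_j(k_j+c-1)\le\sigma+W_{\rm MDS}+(c-1)\sigma.\qquad∎$$

## V. Tightness of the Converse

Both examples in this section use a model from [1]. The scaling is server-dependent, $Y_s=sX$, and $X$ is Bi-Modal$(B,\epsilon)$: it equals $B>1$ with probability $\epsilon$ and 1 otherwise. Task sizes are integers, and the deadline is $t=n$.

### A. One Task Is Necessary

**Theorem 2.** *For every $n\ge2$ and $\delta\in(0,1)$, there is a Bi-Modal service time for which*
$$W^*\ge W_{\rm MDS}+(1-1/n)\,W_{\rm rep}.$$

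*Proof.* Let $B=n/(n-1)$, and choose $\epsilon$ so that $(1-\epsilon)^{n-1}=1-\delta$. Then $p(s)=1$ for $s\le n-1$, $p(n)=1-\epsilon$, and $p(s)=0$ for $s>n$. It follows that $k(n)=n-1$, $W_{\rm MDS}=n(n-1)$, and $W_{\rm rep}=n$.

Now give $n-1$ CUs to one worker and $n$ CUs to each of the others. All workers finish with probability $1-\delta$. Thus $W^*\ge n^2-1=W_{\rm MDS}+n-1$. ∎

### B. Reliability One Half Is the Threshold

**Theorem 3.** *Fix $\delta>1/2$, and let $u>0$ be the $\delta$-quantile of the standard normal distribution. As $n\to\infty$ through even values, there are Bi-Modal service times for which*
$$W^*\ge W_{\rm MDS}+\Big(\frac{\sqrt2-1}{4}\,u+o(1)\Big)\sqrt n\;W_{\rm rep}.$$

*Proof.* Let $\kappa_n$ be the largest $k$ with $\Pr\{\mathrm{Bin}(n,1/2)\ge k\}\ge1-\delta$. By the central limit theorem, $\kappa_n=n/2+u\sqrt n/2+o(\sqrt n)$.

Take $\epsilon=1/2$ and $B=n/\kappa_n$. Then $p(s)=1$ for $s\le\kappa_n$, $p(s)=1/2$ for $\kappa_n<s\le n$, and $p(s)=0$ for $s>n$. Hence $W_{\rm MDS}=n\kappa_n$ and $W_{\rm rep}=n$.

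Give $\kappa_n$ CUs to half of the workers and $n$ CUs to the other half. This allocation supports a job of size $n\kappa_n/2+n\kappa_{n/2}$. It exceeds $W_{\rm MDS}$ by $n(\kappa_{n/2}-\kappa_n/2)$, and
$$\kappa_{n/2}-\kappa_n/2=(\sqrt2-1)\,u\sqrt n/4+o(\sqrt n).\qquad∎$$

## VI. Common Service Time Models

In this section, $\delta\le1/2$ and $c$ is given by (3). Let $z\ge0$ be the $(1-\delta)$-quantile of the standard normal distribution.

### A. Positive Minimum Time per CU

**Corollary 1.** *Suppose that task sizes are integers and $Y_s\ge sx_0$ almost surely, for some $x_0>0$. Then, for every $n$,*
$$0\le W^*-W_{\rm MDS}\le c\,t/x_0.$$
*For a fixed service time model and fixed $t$ and $\delta$, as $n\to\infty$,*
$$W^*=\max_s\ s\Big(np(s)-z\sqrt{np(s)(1-p(s))}\Big)+O(1).$$

*Proof.* Only the finitely many sizes $s\le t/x_0$ can have $p(s)>0$, so $W_{\rm rep}\le t/x_0$. For each of them, the Berry–Esseen theorem gives $k(s)=np(s)-z\sqrt{np(s)(1-p(s))}+O(1)$. Both claims follow from Theorem 1. ∎

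When the shift parameters are positive, Corollary 1 covers eight of the nine models in [1]. The exception is shifted exponential service with server-dependent scaling, which falls under Corollary 2.

*Numerical Analysis:* Let $Y_s=sX$ with $X$ Bi-Modal$(10,0.2)$, and take $n=1000$, $t=10$, and $\delta=0.05$. The best equal-size scheme is a $[1000,779]$ code with tasks of 10 CUs, so $W_{\rm MDS}=7790$. Since $W_{\rm rep}=10$, no allocation supports more than 7800 CUs.

### B. Server-Dependent Scaling

Let $Y_s=\Delta+sX$, where $X>0$ has any distribution, and allow all real task sizes. Fix the job size $W$. Let $\Delta+T^*$ be the infimum, over all allocations, of the $(1-\delta)$-quantile of the completion time. Define $T_{\rm MDS}$ and $T_{\rm rep}$ in the same way for equal-size MDS codes and for replication.

**Corollary 2.** *In this setting, for every $n$,*
$$\frac1{T_{\rm MDS}}\le\frac1{T^*}\le\frac1{T_{\rm MDS}}+\frac c{T_{\rm rep}}.$$
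*In particular, $T_{\rm MDS}\le2T^*$ at the 95th percentile and above.*

*Proof.* For $t>\Delta$, the probability $p(s)$ depends only on $(t-\Delta)/s$. Hence each of $W^*$, $W_{\rm MDS}$, and $W_{\rm rep}$ is proportional to $t-\Delta$. The constants of proportionality are $W/T^*$, $W/T_{\rm MDS}$, and $W/T_{\rm rep}$. Apply Theorem 1, and use $T_{\rm MDS}\le T_{\rm rep}$ for the last claim. ∎

## VII. Conclusions and Future Directions

The best code rate depends on the service time model, but the near optimality of equal-size MDS codes does not. For identical workers with one task each, these codes come within one task of every allocation at reliability 95% and above, and within two tasks at reliability 50% and above. The converse concerns one deadline and one reliability at a time. It does not determine the minimum expected completion time. Three questions remain.

*1) The constant for $0.05<\delta\le1/2$:* We prove only that the best constant lies between 1 and 2, and we expect it to be 1. Our proof gives 1 whenever $b$ is concave on $[1,n-1]$ and $b'(n-1)\ge1-b(n-1)$.

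*2) Task sizes that divide the job size:* The example in Theorem 2 exploits rounding. We conjecture that if all task sizes divide $W$ and $\delta$ is below an absolute constant, then some equal-size code supports $W$ whenever any allocation does.

*3) Other system models:* We have not treated heterogeneous workers, adaptive assignment, or workers that report partial results, as in [11].

## Appendix: Mathematical Background

We prove Lemma 3. Let $D(a\|p)$ be the binary relative entropy, let $\bar\Phi$ be the standard normal tail, and define $z\ge0$ by $\bar\Phi(z)=\delta$.

### A. The Case $c=2$

For $0<\alpha<n$, let $a=\alpha/n$ and $r(p)=\operatorname{sgn}(p-a)\sqrt{2nD(a\|p)}$. We need the inequality of [10] for real $\alpha$:
$$F(\alpha-1,p)\le\bar\Phi(r(p))\le F(\alpha,p). \tag{5}$$

To prove it, write $D(a\|p)=(p-a)^2L(p)$, where
$$L(p)=\int_0^1\frac{\theta\,d\theta}{u(1-u)},\qquad u=(1-\theta)a+\theta p.$$
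Both $p/u$ and $p/(1-u)$ increase with $p$, so $p^2L(p)$ is increasing. By symmetry, $(1-p)^2L(p)$ is decreasing.

The function $\bar\Phi(r(p))$ is the tail of a density on $(0,1)$ proportional to $p^{\alpha-1}(1-p)^{n-\alpha-1}L(p)^{-1/2}$. The densities with tails $F(\alpha,\cdot)$ and $F(\alpha-1,\cdot)$ have likelihood ratios to it proportional to $p\sqrt{L(p)}$ and $(1-p)\sqrt{L(p)}$, respectively. The first ratio increases and the second decreases, which proves (5).

Now define
$$\hat\beta(\alpha)=\max\{p:nD(\alpha/n\,\|\,p)\le z^2/2\}\quad(0\le\alpha\le n),$$
and let $\hat\beta(\alpha)=1$ for $\alpha>n$. Joint convexity of $D$ makes $\hat\beta$ concave. On $[0,n]$ it attains its maximum 1 only at $n$, so it is strictly increasing there. By (5),
$$b(\alpha-1)\le\hat\beta(\alpha)\le b(\alpha)\qquad(0<\alpha<n). \tag{6}$$
Thus $\beta=\hat\beta$ satisfies Lemma 3 with $c=2$.

### B. The Case $c=1$

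Let $\delta\le0.05$. Take $\beta=b$ on $[1,n-1]$, extend it linearly to $\beta(n)=1$, and let it be constant afterwards. It suffices to show that $b''\le0$ on $(1,n-1)$ and that $b'(n-1)\ge1-b(n-1)$.

For $\alpha\in[1,n-1]$, write
$$x=\alpha+1\ge2,\quad y=n-\alpha\ge1,\quad N=x+y=n+1,\quad p=b(\alpha),\quad q=1-p.$$
Let $\psi'$ be the trigamma function. Below, $\Gamma_a$ is a unit-scale gamma variable of shape $a$, and $\xi,\xi'$ are unit exponentials. All of these are independent.

*1) Location of $p$:* We claim that
$$Nq\le\frac{y^2}{y+1},\qquad nq\le y-1+\frac1{6y}. \tag{7}$$
Let $d=np-\alpha=y-nq$. By (6), $d>0$ and $nD(\alpha/n\|p)\ge z^2/2>1.35$. Since $\alpha\ge1$,
$$nD(\alpha/n\|p)=y\log\frac y{y-d}-\alpha\log\Big(1+\frac d\alpha\Big)\le h(d):=y\log\frac y{y-d}-\log(1+d).$$
The function $h$ is increasing on $[0,y)$. We evaluate it at two points.

At $d_1=2y/(y+2)<2$, the inequality $\log(1+v)\le v/\sqrt{1+v}$ gives
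$$h(d_1)\le\sqrt{2d_1}-\log(1+d_1)\le2-\log3<1.$$

At $d_2=1-1/(6y)$, we have $1-d_2/y=1-v+v^2/6$ with $v=1/y\le1$. This quadratic has real roots greater than 1, so its logarithm is concave on $[0,1]$. It is therefore at least $6^{-v}$ there. Hence $h(d_2)\le\log6-\log(11/6)<1.2$.

It follows that $d>d_1$ and $d>d_2$. The second inequality gives the second part of (7). The first gives $nq<y^2/(y+2)$, and hence the first part of (7), because $N/n\le(y+2)/(y+1)$.

*2) A formula for $b'$:* Let $\omega(r)=\mathbb E[1/(r\Gamma_N+\xi)]$. Note that $\omega(r)$ is decreasing and $r\omega(r)$ is increasing. With $N$ fixed, define
$$K(x,p)=p\int_0^1(1-v)^{x-1}\omega(pv)\,dv,\qquad K_1=K(x,p),\qquad K_2=K(y,q).$$

Regard $F=\Pr\{\Gamma_x>(p/q)\Gamma_y\}$ as a function of the two shapes separately. Let $f$ be the $\mathrm{Beta}(x,y)$ density, and let $R=(p/q)\Gamma_y-\Gamma_x$. The gamma process has Lévy measure $e^{-w}dw/w$, so
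$$\partial_xF=\int_0^\infty\Pr\{0<R<w\}\frac{e^{-w}}w\,dw=\mathbb E\big[e^{-R}\varphi(R);\,R>0\big],$$
where $\varphi(r)=e^r\int_r^\infty e^{-w}dw/w=\mathbb E[1/(r+\xi)]$.

Substitute $(p/q)\Gamma_y=pu$ and $\Gamma_x=pu(1-v)$, with $u>0$ and $0<v<1$. This gives
$$\partial_xF=\frac{p^xq^y}{\Gamma(x)\Gamma(y)}\int_0^1\!\!\int_0^\infty(1-v)^{x-1}u^{N-1}e^{-u}\varphi(puv)\,du\,dv=f(p)\,qK_1.$$
By symmetry, $-\partial_yF=f(p)\,pK_2$. Since $\partial_pF=-f(p)$, implicit differentiation yields
$$b'=qK_1+pK_2. \tag{8}$$

*3) Bounds on $K$:* For any $1\le x\le n$ and $0<p<1$, we claim that
$$\frac{2p}{x+np}\le K(x,p)\le\frac px\sqrt{\frac{x+1}{Np}}. \tag{9}$$
Let $U\sim\mathrm{Beta}(1,x)$ be independent of the other variables, and let $Z=\Gamma_NU$. Then $K(x,p)=(p/x)\,\mathbb E[1/(pZ+\xi)]$. The inequalities between the geometric, logarithmic, and arithmetic means give
$$\frac2{1+\lambda}\le\mathbb E\Big[\frac1{\lambda\xi'+\xi}\Big]=\frac{\log\lambda}{\lambda-1}\le\frac1{\sqrt\lambda}\qquad(\lambda>0).$$

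Since $N\ge x+1$, the variable $\Gamma_N/N$ is smaller than $\Gamma_{x+1}/(x+1)$ in the convex order. Also, $\Gamma_{x+1}U$ is a unit exponential. Hence $Z$ is smaller than $N\xi'/(x+1)$ in the convex order, which gives the upper bound in (9).

The density of $Z$ at $v$ is proportional to $\int_v^\infty(u-v)^{x-1}u^{n-x}e^{-u}du$, which is log-concave by Prékopa's theorem. Its value at 0 is $x\,\mathbb E[1/\Gamma_N]=x/n$. Thus the hazard rate of $Z$ is at least $x/n$, and $Z$ is stochastically smaller than $n\xi'/x$. This gives the lower bound.

*4) Bounds on $b'$:* We claim that
$$K_2\le K_1,\qquad q\,\psi'(y)\le b'\le p/x. \tag{10}$$
By (7), $Np\ge x+y/(y+1)$. Thus (7) and (9) give $K_2\le1/N\le K_1$.

By (8), it follows that $b'\ge K_2$. By (7) and (9),
$$b'\ge\frac{2q}{y+nq}\ge q\,\frac{12y}{12y^2-6y+1}\ge q\,\frac{6y^2+3y+1}{6y^3}\ge q\,\psi'(y).$$
The third inequality follows from $(6y^2+3y+1)(12y^2-6y+1)=72y^4-3y+1$. The last is the standard bound $\psi'(y)\le1/y+1/(2y^2)+1/(6y^3)$.

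For the upper bound, note that $Np\ge(x+1)y/(y+1)$. Hence
$$qK_1\le\frac p{xN}\,Nq\sqrt{\frac{y+1}y}\le\frac{py}{xN},\qquad b'\le\frac{py}{xN}+\frac pN=\frac px.$$
This proves (10). At $y=1$, it gives $b'(n-1)\ge q\psi'(1)>q$, which is the required endpoint condition.

*5) Concavity:* Let $x>1$. Writing $K(x,p)=\int_0^p(1-r/p)^{x-1}\omega(r)\,dr$ and differentiating, we obtain
$$\partial_pK=(x-1)\int_0^1v(1-v)^{x-2}\omega(pv)\,dv>0,$$
$$-\partial_xK=p\int_0^1\eta(v)\,v(1-v)^{x-2}\omega(pv)\,dv,$$
where $\eta(v)=-(1-v)\log(1-v)/v$ is decreasing.

The mean of $\eta$ is $(x-1)/x$ under the weight $v(1-v)^{x-2}$. It is $(x-1)\psi'(x)$ under the weight $(1-v)^{x-2}$. The weight in the integrals above is the first of these times the decreasing function $\omega(pv)$. It is also the second times the increasing function $v\omega(pv)$. Chebyshev's covariance inequality therefore gives
$$\frac px\le e(x,p):=\frac{-\partial_xK}{\partial_pK}\le p\,\psi'(x). \tag{11}$$

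Finally, differentiate (8) with respect to $\alpha\in(1,n-1)$:
$$b''=b'(K_2-K_1)+q\,(\partial_pK_1)\big(b'-e(x,p)\big)+p\,(\partial_qK_2)\big(e(y,q)-b'\big).$$
By (10), and by (11) applied at $(x,p)$ and at $(y,q)$, all three terms are nonpositive. This completes the proof of Lemma 3. ∎
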